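# POLYNOMIAL BOUNDS FOR BOUND PROPAGATION WITH LEARNING AND RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Korovin and Voronkov solves linear inequalities by fixing variables, propagating bounds and analysing conflicts. Cheung showed that it can take exponential time. We study the version that keeps an inequality of minimal support from each conflict and then restarts, on systems with integer data and finite bounds on all $n$ variables. Two results are proved. First, for every such system and every variable order, values can be chosen with the help of the ellipsoid method so that a solution or a Farkas certificate is returned in polynomial time. Second, suppose that variables and values are chosen at random, by a rule that does not look at the inequalities. If a bound or a contradiction has a derivation of length $s$ and width $k$ in which no derived inequality with two or more variables is reused, then the algorithm obtains it exactly after $(ns)^{O(k)}\log^2\alpha$ expected restarts, for any fixed propagation depth. Here $\alpha$ bounds the entries of the input. In particular, on systems of bounded treewidth and on systems with two variables per inequality, random decisions yield a certificate of infeasibility or the exact range of every variable in expected polynomial time.

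**Key words.** bound propagation, linear inequalities, conflict analysis, restarts, Farkas certificate, treewidth.

## 1. Introduction

Several methods for linear inequalities are modelled on conflict-driven satisfiability solvers. They include conflict resolution [12], generalized DPLL [14], the model-constructing calculus [10], and the bound propagation algorithm BPA-KV of Korovin and Voronkov [13]. Each assigns values to variables one at a time and, when it cannot continue, derives an inequality that excludes the current assignment. Cheung [4] gave a recursive form of BPA-KV that returns Farkas certificates and exhibited executions with $2^n-2$ assignments. He also suggested that the method might do well on particular classes of problems. We know of no published polynomial bound for these methods on general systems or on systems of bounded treewidth. The bound for the related elimination method FMplex is singly exponential [16].

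In this paper, two standard devices are added to BPA-KV. An inequality of minimal support is kept from every conflict, and the search restarts after every conflict. We assume that the data are integers of absolute value at most $\alpha$ and that all variables have finite bounds.

In Section 5, we show that the resulting algorithm has a polynomial-time strategy on every system, whatever the variable order and whichever conflicts are selected. The proof is short, because the strategy takes its values from the ellipsoid method.

The harder question is what the algorithm achieves when no other method guides it. Our main result, Theorem 6.1, concerns random decisions. The next variable is chosen uniformly, and the relative position of its value between its bounds is drawn from a fixed distribution. Suppose that a bound or a contradiction has a derivation of length $s$ and width $k$ in which no derived inequality with two or more variables is reused. (Width 1 covers ordinary bound propagation.) For fixed propagation depth, the algorithm then obtains that conclusion exactly within $(ns)^{O(k)}\log^2\alpha$ expected restarts. It is told neither $k$ nor $s$, and the coefficients in the derivation may be arbitrary real numbers. Section 7 applies this to systems of bounded treewidth and to systems with two variables per inequality. Dedicated algorithms for these classes are much faster [6, 15]. What is new is that a general search procedure handles them without being told of their structure.

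The closest earlier result is due to Atserias, Fichte and Thurley [1], who showed that a Boolean solver with random decisions and frequent restarts simulates resolution of bounded width; see also [17]. We borrow their plan of absorbing the lines of a hidden proof one at a time. Their analysis rests on there being only $n^{O(k)}$ clauses of width $k$. No such count is available here, since the projection of a banded system onto two variables can have exponentially many facets [2]. We measure progress by volume instead, as cutting-plane methods do [3, 8]. The main step is an approximate version, for convex sets, of the principle that local consistency suffices on trees [7]. Its point is that relative errors add along a derivation rather than multiply.

## 2. Preliminaries

Throughout, $Ax\ge b$ is a system of $m$ inequalities in $n\ge2$ real variables. Its entries are integers of absolute value at most $\alpha$, where $\alpha\ge2$. A *literal* is a variable or its negation. We assume that the system contains a bound $l\ge\beta$ for every literal $l$, so all solutions lie in $[-\alpha,\alpha]^n$. For deciding solvability this is no loss, since a solvable system has a solution of polynomial encoding length [18, Chapter 10].

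An affine function $f$ is identified with the inequality $f\ge0$, and its constant term counts as one of its coefficients. The set of variables occurring in $f$ is $\operatorname{var}(f)$. A *consequence* is a function $y^\mathsf{T}(Ax-b)$ with $y\ge0$, and it is always stored together with $y$. If a consequence is a negative constant, then $y$ is a *certificate of infeasibility*.

For a set $T$ of variables, an *assignment to $T$* is a point $c\in\mathbb R^T$. We write $T+v$ for $T\cup\{v\}$. For a nonempty polytope $X$, put $\operatorname{osc}_X f=\max_Xf-\min_Xf$.

As in [4], a positive integer $D$ limits propagation. Put
$$\Phi=(n+1)!\,\alpha^{n+1},\qquad \Psi=((n+1)\Phi)^{4nD},$$
so that $\log\Psi=O(Dn^2\log(n\alpha))$.

The first lemma is the usual Carathéodory reduction.

**Lemma 2.1.** *Let $c$ be a rational assignment to $T$. Given a rational consequence $f$ with $\operatorname{var}(f)\subseteq T$ and $f(c)<0$, one can find in polynomial time a consequence with the same two properties whose coefficients are integers of absolute value at most $\Phi$.*

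*Proof.* Let $y$ be the multiplier vector of $f$. Let $V$ be the space of vectors that vanish outside the support of $y$ and are orthogonal to the columns of $A$ outside $T$. If $\dim V\ge2$, there is a nonzero $y'\in V$ such that $y'^\mathsf{T}(Ax-b)$ vanishes at $c$. We may assume that $y'$ has a negative entry. Add to $y$ the largest multiple of $y'$ that keeps it nonnegative. The support shrinks and the value at $c$ is unchanged.

After at most $m$ repetitions, $\dim V=1$. Then $y$ has at most $n+1$ nonzero entries. By Cramer's rule, a positive multiple of $y$ is integral with entries at most $n!\,\alpha^n$. Each $y'$ can be taken integral and of polynomial size, so all intermediate numbers have polynomial size. □

Let $X'\subseteq X$ be polytopes and let $0<\theta<1$. We call $X'$ a *$\theta$-reduction* of $X$ if either $\dim X'<\dim X$, where $\dim\emptyset=-1$, or both have dimension $r\ge1$ and $\operatorname{vol}_rX'\le(1-\theta)\operatorname{vol}_rX$.

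**Lemma 2.2.** *Consider a decreasing sequence of polytopes in $[-\alpha,\alpha]^d$, each defined by inequalities with integer coefficients of absolute value at most $K$, where $K\ge\alpha$. Then $O(\theta^{-1}d^3\log(dK))$ of them are $\theta$-reductions of their predecessors.*

*Proof.* The coordinates of a vertex have a common denominator of at most $\Delta=d!K^d$. A member of dimension $r\ge1$ has $r+1$ affinely independent vertices. Projecting them onto $r$ coordinates on which they remain affinely independent shows that its volume is at least $1/(r!\,\Delta^{r+1})$. Its volume is also at most $(2\alpha\sqrt d)^r$. Hence there are $O(\theta^{-1}d^2\log(dK))$ reductions within each dimension, and the dimension drops at most $d+1$ times. □

We use two classical results.

**Theorem 2.1** (John [9]). *For every nonempty polytope $X\subseteq\mathbb R^d$, there are a point $p$ and an ellipsoid $E$ centred at the origin, of the same dimension as $X$, such that $p+E\subseteq X\subseteq p+dE$.*

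**Theorem 2.2** (Grötschel, Lovász and Schrijver [8, Theorem 6.4.1]). *There is a deterministic algorithm that, given $d$, $\varphi$ and a separation oracle for a polyhedron in $\mathbb R^d$ defined by inequalities of encoding length at most $\varphi$, finds a point of the polyhedron or asserts that it is empty, in oracle-polynomial time.*

The following use of Theorem 2.2 is well known [8, 11]. Suppose that every query is answered with an inequality of encoding length at most $\varphi$ that the query point violates. These answers are correct for the empty polyhedron, so the algorithm asserts emptiness after polynomially many queries. They are also correct for the polyhedron that they define. Hence *the answers have no common solution*.

## 3. Bound propagation under an assignment

Let $\mathcal F$ be a finite set of consequences that includes the input inequalities and has integer coefficients of absolute value at most $\Phi$. Its members are called *known*. Each can be written as $\sum_ja_jl_j\ge\beta$, where the $a_j$ are positive and the $l_j$ are literals of distinct variables.

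Algorithm 1 keeps one bound $l\ge b_l$ for every literal. Unlike the procedure in [4], it updates all bounds simultaneously and always completes $D$ sweeps. This makes each $b_l$ a convex function of the assignment.

**Algorithm 1: Limited bound propagation**

*Input:* $\mathcal F$ and an assignment $c$ to $T$.

1. For $v\in T$, set $b_v\leftarrow c_v$ and $b_{-v}\leftarrow-c_v$. Give every other literal its input bound.
2. Repeat $D$ times, simultaneously for all literals $l$: replace $b_l$ by the maximum of $b_l$ and the numbers
$$\frac1{a_i}\Big(\beta+\sum_{j\ne i}a_jb_{-l_j}\Big)$$
taken over the known inequalities $\sum_ja_jl_j\ge\beta$ with $l_i=l$.
3. Report a *conflict* if $b_v+b_{-v}>0$ for some variable $v$, or if $\beta+\sum_ja_jb_{-l_j}>0$ for some known inequality.

Write $b_l(c)$ for the final bounds and $B(c)\subseteq\mathbb R^n$ for the box that they define. There is no conflict exactly when $B(c)$ is nonempty and each known inequality holds at some point of it. The box $B(\emptyset)$ of the empty assignment is the *root box*.

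For $v\notin T$, define
$$R_T=\{c\in\mathbb R^T: c\text{ has no conflict}\},$$
$$P_{T,v}=\{(c,t)\in\mathbb R^{T+v}: c\in R_T,\ b_v(c)\le t\le-b_{-v}(c)\}.$$
Thus $P_{T,v}$ consists of the assignments that can be tried when $v$ is fixed after $T$. Its projection onto $T$ is $R_T$.

**Lemma 3.1.** *The sets $R_T$ and $P_{T,v}$ are polytopes defined by inequalities with integer coefficients of absolute value at most $\Psi$. The bounds $b_l(\emptyset)$ have denominators at most $\Psi$. For a rational assignment $c$ to $T$, the following can be found in time polynomial in $D$ and the sizes of $\mathcal F$ and $c$.*

(a) *For each literal $l$, a consequence $l-g_l$ such that $\operatorname{var}(g_l)\subseteq T$, $g_l(c)=b_l(c)$, and $g_l(c')\le b_l(c')$ for all $c'\in\mathbb R^T$. A positive multiple of $l-g_l$ has integer coefficients of absolute value at most $\Psi$.*

(b) *If $c$ has a conflict, a consequence $f$ with $\operatorname{var}(f)\subseteq T$ and $f(c)<0$.*

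*Proof.* A *policy* selects, for each sweep and each literal, one term of the maximum in line 2. Under a fixed policy, the bound on $l$ is an affine function $g_l$ of the assignment. Since every $a_j$ is positive, induction on the sweeps gives $g_l\le b_l$. Equality holds at $c$, for all literals at once, under a policy that selects a largest term at $c$.

Each $l-g_l$ is a consequence. Initially it is zero or an input bound, and an update produces
$$\frac1{a_i}\Big[\Big(\sum_ja_jl_j-\beta\Big)+\sum_{j\ne i}a_j(-l_j-g_{-l_j})\Big].$$
In the same way, $-g_v-g_{-v}$ and $-\beta-\sum_ja_jg_{-l_j}$ are consequences with variables in $T$. Taken over all policies, these functions define $R_T$. Together with the functions $v-g_v$ and $-v-g_{-v}$, they define $P_{T,v}$. Both sets respect the input bounds and so are bounded. A policy that is best at $c$ gives (a) and (b).

It remains to estimate sizes. The coefficients of all these functions have absolute value at most $((n+1)\Phi)^{D+2}$. A policy involves at most $2nD$ divisors $a_i$, and their product is a common denominator of at most $\Phi^{2nD}$. Since $2nD+D+2\le4nD$, the claimed bounds follow. □

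We call $l-g_l$ the *reason* for the bound $b_l(c)$.

**Lemma 3.2.**

(a) *Enlarging $\mathcal F$ can only shrink the sets $B(c)$, $R_T$ and $P_{T,v}$.*

(b) *If $T\subseteq U$ and $c\in R_U$, then $c|_T\in R_T$ and $B(c)\subseteq B(c|_T)$. In particular, $R_{T+v}\subseteq P_{T,v}$.*

(c) *If $c\in R_T$, then every point of $B(c)$ agrees with $c$ on $T$ and satisfies every known inequality that has at most one variable outside $T$. In particular, a known inequality with variables in $T+v$ holds on $P_{T,v}$.*

*Proof.* The updates in line 2 and the tests in line 3 are monotone in $\mathcal F$ and in the bounds. This gives (a).

For (c), agreement with $c$ follows from line 1. If an inequality has exactly one variable outside $T$, the first sweep imposes it as a bound on that variable. If it has none, it is constant on $B(c)$ and holds because there is no conflict.

For (b), part (c) shows that $c$ satisfies the input bounds. Line 1 therefore gives bounds for $c$ that are at least those for $c|_T$, and monotonicity applies. Every point of the nonempty box $B(c)$ extends $c$, which gives the last assertion. □

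## 4. BPA-KV with learning and restarts

**Algorithm 2: Bound propagation with learning and restarts**

*Input:* $Ax\ge b$.

*Output:* a solution or a certificate of infeasibility.

1. Let $\mathcal F$ be the set of input inequalities.
2. Set $T\leftarrow\emptyset$ and let $c$ be the empty assignment.
3. Call Algorithm 1 on $\mathcal F$ and $c$.
4. If there is a conflict, obtain a consequence by Lemma 3.1(b) and reduce it by Lemma 2.1. If the result is constant, return its multiplier vector. Otherwise add it to $\mathcal F$ and go to line 2.
5. If $T$ contains every variable, return $c$.
6. Choose $v\notin T$ and a rational $t$ with $b_v(c)\le t\le-b_{-v}(c)$. Add $v$ to $T$, extend $c$ by $c_v=t$, and go to line 3.

A *round* begins each time line 2 is executed. A *strategy* makes the choices in line 6. It may also decline to choose and begin a new round. When several conflicts are available in line 4, any of them may be used.

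**Example 4.1.** Let $D=1$ and consider
$$-2x_1+x_2\ge0,\qquad x_1-2x_2\ge0,\qquad-1\le x_1,x_2\le1.$$
The root box is $[-1,\frac12]^2$. Further sweeps would halve the upper bounds without ever reaching their true value $0$. Fixing $x_1=\frac14$ gives the conflicting bounds $x_2\ge\frac12$ and $x_2\le\frac18$. Twice the first inequality plus the second gives the learned inequality $-3x_1\ge0$. In the next round, the root box has the exact bound $x_1\le0$.

**Proposition 4.1.** *Any result returned by Algorithm 2 is correct, and every execution has finitely many conflicts.*

*Proof.* A constant consequence found in line 4 is negative. A point returned in line 5 satisfies all known inequalities by Lemma 3.2(c).

An assignment formed in line 6 lies in some $P_{T,v}$. By Lemma 3.2(c), it satisfies all known inequalities on its variables. Every learned inequality is therefore new, and there are only finitely many with integer coefficients bounded by $\Phi$. □

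## 5. Polynomial worst-case running time

**Theorem 5.1.** *For every order of the variables, there is a deterministic strategy that fixes the variables in that order and under which Algorithm 2 terminates after a number of rounds polynomial in $n$, $D$ and $\log\alpha$. This holds whichever conflicts are used in line 4. The total running time, including that of the strategy, is polynomial in $D$ and the encoding length of the system.*

*Proof.* Let the order be $x_1,\dots,x_n$. Write $T_j=\{x_1,\dots,x_j\}$, $R_j=R_{T_j}$ and $P_j=P_{T_{j-1},x_j}$. The strategy has phases $j=n,n-1,\dots,1$. We show that, unless the algorithm terminates, phase $j$ ends with $P_j=\emptyset$. Since $R_{j-1}$ is the projection of $P_j$, it is then empty as well.

In phase $j$, run the algorithm of Theorem 2.2 in $\mathbb R^j$, with $\varphi=O(n\log\Psi)$ large enough for inequalities with integer coefficients bounded by $\Psi$. When it queries a point $p$, begin a round and assign $x_1=p_1,\dots,x_j=p_j$ for as long as this is possible. There are three cases.

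- Some $p_i$ violates a current bound on $x_i$. Answer the query with the reason for that bound, and end the round. The reason is violated by $p$. It holds on $P_i$ by Lemma 3.1(a), and hence on $P_j$ by Lemma 3.2(b).
- A conflict occurs. If the algorithm does not terminate, answer with the learned inequality. It is violated by $p$, and by Lemma 3.2(c) it holds on the new $P_j$.
- All $j$ values are assigned without conflict, so $p\in R_j$. For $j<n$ this is impossible, because the previous phase made $R_j$ empty. For $j=n$, the algorithm returns a solution.

By Lemma 3.2(a), every answer still holds on $P_j$ at the end of the phase. By the remark after Theorem 2.2, the phase has polynomially many queries and its answers have no common solution. Hence $P_j=\emptyset$.

After phase 1 we have $R_\emptyset=\emptyset$. The next round has a conflict on the empty assignment and returns a certificate of infeasibility. All query points have polynomial size, so each round takes polynomial time by Lemmas 2.1 and 3.1. □

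## 6. Random decisions

We first define the derivations with which the algorithm is compared. A *derivation of length $s$ and width $k$*, where $1\le k\le n$, is a sequence of $s$ inequalities, called *lines*. For each line there is a set $T$ of at most $k$ variables that contains the variables of the line. The line is a nonnegative real combination of

- at most one arbitrary input inequality, and
- any number of input inequalities and earlier lines, each having at most one variable outside $T$.

A line is *short* if it has at most one variable. We require that **a line that is not short is used in at most one later line**. Short lines and input inequalities may be used any number of times.

A step of ordinary bound propagation is such an inference with $|T|=1$. So is a Fourier–Motzkin step on a variable $v$, with $T$ the set of the other variables in the two premises. A *refutation* is a derivation whose last line is a negative constant.

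We next define the strategy. Let $\xi$ be a random number that takes each odd multiple of $2^{-i}$ in $(0,1)$ with probability $2\cdot4^{-i}$, for $i\ge1$. It can be generated by bisecting $[0,1]$: with probability $\frac12$ take the midpoint, and otherwise continue in a random half. Put $J=\lceil\log_2(2\alpha\Psi^2)\rceil$. A number $u\in[0,1]$ is drawn as follows.

- With probability $\frac12$, let $u=\xi$.
- Otherwise, choose $j$ uniformly from $\{1,\dots,J,\infty\}$, and let $u$ be $2^{-j}\xi$ or $1-2^{-j}\xi$ with equal probability. Here $2^{-\infty}=0$.

In a *random round*, every execution of line 6 chooses $v$ uniformly among the unassigned variables, draws a fresh $u$, and takes
$$t=(1-u)\,b_v(c)+u\,(-b_{-v}(c)).$$
The distribution of $u$ depends only on $n$, $\alpha$ and $D$, and it is symmetric about $\frac12$.

**Lemma 6.1.** *Let $0<\lambda\le1$.*

(a) *The number $u$ lies in any given subinterval of $[0,1]$ of length $\lambda$ with probability at least $\lambda^2/16$.*

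(b) *Let $\gamma=0$ or $2^{-J}\le\gamma\le1$. Then $u$ lies in any given closed subinterval of $[0,\gamma]$ of length $\lambda\gamma$ with probability at least $\lambda^2/(128(J+1))$.*

*Proof.* Choose $i$ with $\lambda/4<2^{-i}\le\lambda/2$. The interior of a subinterval of length $\lambda$ contains a multiple of $2^{-i}$. So $\xi$ lies in that subinterval with probability at least $2\cdot4^{-i}\ge\lambda^2/8$. This gives (a).

For (b), note that $u=0$ with probability $1/(4(J+1))$. If $\gamma>0$, choose $j\in\{0,\dots,J\}$ with $\gamma\le2^{-j}<2\gamma$. The form $u=2^{-j}\xi$ is selected with probability at least $1/(4(J+1))$. It then suffices that $\xi$ lie in a certain interval of length at least $\lambda/2$. □

A short line is *absorbed* if it holds on the root box. By Lemma 3.2(a), it then remains absorbed. Our aim is to show that random rounds absorb all short lines. The other lines need never be learned.

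For the next two lemmas, fix a derivation of length $s$ and width $k$. Consider a moment between rounds at which the empty assignment has no conflict and some short line is not absorbed. Let $f$ be the first such line. Choose a variable $z$ with $\operatorname{var}(f)\subseteq\{z\}$. By symmetry, we may assume that $f$ is nondecreasing in $z$. Then $f$ is negative at $z=b_z(\emptyset)$.

Let $\tau$ be the largest rational number in $[-\alpha,\alpha]$ with denominator at most $\Psi$ at which $f$ is negative. It does not depend on $\mathcal F$. By Lemma 3.1, it exists and
$$b_z(\emptyset)\le\tau,\qquad f<0\ \text{ whenever } z\le\tau. \tag{1}$$
Put
$$d=k+2,\qquad \varepsilon=\frac1{4sd}.$$

A *step* is either the pair $(\emptyset,z)$ or a pair $(T,v)$ with $z\in T$, $v\notin T$ and $|T|<d$. There are at most $n^d$ steps. A prime denotes intersection with the halfspace $z\le\tau$. Thus $R'_{T+v}\subseteq P'_{T,v}$ for every step, and $P'_{T,v}$ projects onto $R'_T$ when $z\in T$.

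A step $(T,v)$ is *settled* if $R'_{T+v}$ is nonempty and every affine function $g$ on $\mathbb R^{T+v}$ satisfies
$$\min_{R'_{T+v}}g\ \le\ \min_{P'_{T,v}}g+\varepsilon\operatorname{osc}_{P'_{T,v}}g. \tag{2}$$
Applied to $-g$, this gives the corresponding statement for maxima. In words, discarding the assignments that have a conflict moves each end of the range of $g$ by at most an $\varepsilon$ fraction of its length.

**Lemma 6.2.** *Some step is not settled.*

*Proof.* Suppose that all steps are settled. Then $R'_U$ is nonempty whenever $z\in U$ and $|U|\le d$. Put $\rho=d\varepsilon=1/(4s)$. For a line $g$, let $S_g=\operatorname{var}(g)\cup\{z\}$, let $I(g)$ be the interval $g(R'_{S_g})$, and let $w(g)$ be its length. We begin with two observations.

(i) *If $S_g\subseteq U$ and $|U|\le d$, then $g(R'_U)\subseteq I(g)$, and corresponding endpoints of these intervals differ by at most $\rho\,w(g)$.*

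To see this, add the variables of $U\setminus S_g$ one at a time. When $v$ is added to $V\supseteq S_g$, we have $g(P'_{V,v})=g(R'_V)$, since $v$ does not occur in $g$. By (2), passing to $R'_{V+v}$ moves each endpoint inward by at most $\varepsilon w(g)$.

(ii) *If $(T,v)$ is a step and $S_g\subseteq T+v$, then $g\ge\min I(g)-\rho\,w(g)$ on $P'_{T,v}$.*

Indeed, (2) and (i) give $(1-2\varepsilon)\operatorname{osc}_{P'_{T,v}}g\le w(g)$, so this oscillation is at most $2w(g)$. Another use of (2) and (i) gives $\min_{P'_{T,v}}g\ge\min I(g)-2\varepsilon w(g)$.

Now form a tree with root $f$ in which the children of a line are those earlier lines used in it that are not short. This is a tree because each such line is used only once. Let $s_g\le s$ be the number of nodes in the subtree rooted at $g$. We prove by induction that every node satisfies
$$\min I(g)\ \ge\ -(2s_g-1)\,\rho\,w(g). \tag{3}$$

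Let $T$ be the set associated with the line $g$, with $z$ added, so that $|T|<d$. Write
$$g=h+g_1+\dots+g_r,$$
where the $g_i$ are the children of $g$ and $h$ collects the input inequalities and short lines. The multipliers have been included in the $g_i$, which does not affect (3). The short lines in $h$ precede $f$ and so are absorbed. Put $e_i=2s_{g_i}\rho\,w(g_i)$.

We claim that if $T\subseteq U$ and $c\in R'_U$, then there is a point $x\in\mathbb R^n$ that agrees with $c$ on $U$ and satisfies
$$h(x)\ge0,\qquad g_i(x)\ge-e_i\quad(i=1,\dots,r). \tag{4}$$
Since $c$ has no conflict, we can choose $x\in B(c)$ that satisfies the one arbitrary input inequality in $h$. The other input inequalities in $h$ hold at $x$ by Lemma 3.2(c). The absorbed lines hold because $B(c)\subseteq B(\emptyset)$. Hence $h(x)\ge0$.

Moreover, $x\in B(c|_T)$ by Lemma 3.2(b). So $x|_T\in R'_T$, and $x|_{T+v}\in P'_{T,v}$ for every $v\notin T$. Each $g_i$ has at most one variable outside $T$. Thus (i) or (ii), together with the induction hypothesis, gives $g_i(x)\ge-e_i$. This proves the claim.

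Put $W=\max_iw(g_i)$, with $W=0$ if $r=0$, and put $H=2(s_g-1)\rho<1$. Then $\sum_ie_i\le HW$. By (4) with $U=T$, we have $g\ge-HW$ on $R'_T$. By (i),
$$a:=-\min I(g)-\rho\,w(g)\ \le\ HW. \tag{5}$$
If $r=0$, this is (3).

Otherwise, choose $i$ with $w(g_i)=W$ and take $U=T\cup\operatorname{var}(g_i)$, so that $|U|\le d$. By (i) and the induction hypothesis, some $c\in R'_U$ has
$$g_i(c)\ \ge\ \max I(g_i)-\rho W\ =\ \min I(g_i)+W-\rho W\ \ge\ W-e_i.$$
Using (4) for the remaining terms, we obtain
$$\max I(g)\ \ge\ g(c)\ \ge\ (1-H)W. \tag{6}$$
From (5) and (6) we get $(1-H)a\le H\max I(g)$. Therefore
$$a\ \le\ H\,(a+\max I(g))\ =\ H(1-\rho)\,w(g)\ \le\ Hw(g).$$
So $-\min I(g)\le(H+\rho)\,w(g)$, which is (3).

Finally, (3) for the root gives $\max I(f)\ge(1-(2s-1)\rho)\,w(f)\ge0$. This contradicts (1). □

Put
$$\lambda=\frac{\varepsilon}{4d^2},\qquad \theta=\frac12\Big(\frac{\varepsilon}{2d}\Big)^d,\qquad \eta=\frac1{J+1}\Big(\frac{\lambda^2}{128n}\Big)^d.$$

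**Lemma 6.3.** *There is a step $(T,v)$ such that, with probability at least $\eta$, a random round replaces $P'_{T,v}$ by a $\theta$-reduction of it.*

*Proof.* By Lemma 6.2, there is an unsettled step. Choose one, $(T,v)$, with $|T|$ as small as possible. List $T+v$ as $v_1=z,\dots,v_q=v$, where $q\le d$. Write
$$T_i=\{v_1,\dots,v_i\},\qquad P_i=P'_{T_{i-1},v_i},\qquad R_i=R'_{T_i},\qquad X=P_q.$$
The steps $(T_{i-1},v_i)$ with $i<q$ are settled. The polytope $X$ is nonempty: by (1) if $q=1$, and because it projects onto $R_{q-1}$ otherwise.

Let $\pi_i$ be the projection onto $T_i$. By Lemma 3.2(b),
$$\pi_iX\subseteq R_i\subseteq P_i\qquad(1\le i<q). \tag{7}$$
By Theorem 2.1, there are $p$ and $E$ with $p+E\subseteq X\subseteq p+dE$.

*An ellipsoid of conflicts.* If $R_q$ is empty, let $x^0$ be any point of $X$. Otherwise, take a function $g$ that violates (2) and let $x^0$ minimize it on $X$. In both cases, $(1-\varepsilon)x^0+\varepsilon X$ is a subset of $X$ that is disjoint from $R_q$. With $o=(1-\varepsilon)x^0+\varepsilon p$, we get
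$$o+\varepsilon E\ \subseteq\ X\setminus R_q. \tag{8}$$

*The lengths of the intervals.* Put $E_i=\pi_iE$. Let $r_i$ be the largest $r\ge0$ such that $(0,\dots,0,r)\in E_i$. For a linear function $g$ on $\mathbb R^{T_i}$, we have $g(P_{j+1})=g(R_j)$ whenever $i\le j<q$. The settled steps therefore give
$$\operatorname{osc}_Xg\ \ge\ (1-2\varepsilon)^d\operatorname{osc}_{P_i}g\ \ge\ \tfrac12\operatorname{osc}_{P_i}g.$$
On the other hand, $\operatorname{osc}_Xg\le2d\max_{E_i}g$. Since $\operatorname{osc}_{P_i}g$ is the maximum of $g$ on the difference set $P_i-P_i$, it follows that $P_i-P_i\subseteq4dE_i$. In particular, every fibre of $P_i$ over its first $i-1$ coordinates has length at most $4dr_i$.

*Reaching the ellipsoid.* Put $\mu=\varepsilon/(2d)$. Call an assignment to $T_i$ *good* if it lies in $\pi_io+i\mu E_i$. The empty assignment is good. Good assignments lie in $\pi_iX$, so by (7) they have no conflict when $i<q$.

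Let $c$ be a good assignment to $T_{i-1}$. It extends to a point $(c,t)$ of $\pi_io+(i-1)\mu E_i$. Every $(c,t')$ with $|t'-t|\le\mu r_i$ is then good, and so lies in $P_i$. Thus either the fibre of $P_i$ over $c$ is a single good point, or the good values include a closed subinterval of it of relative length at least
$$\frac{2\mu r_i}{4dr_i}=\lambda.$$

For $i\ge2$, this fibre is the interval from which line 6 chooses, and Lemma 6.1(a) applies. For $i=1$, it is the initial part $[\,b_z(\emptyset),\min\{\tau,-b_{-z}(\emptyset)\}\,]$ of that interval. Both of its endpoints have denominators at most $\Psi$, so its length is $0$ or at least $\Psi^{-2}$. The whole interval has length at most $2\alpha$, so Lemma 6.1(b) applies.

At each stage, the variable $v_i$ is chosen with probability at least $1/n$. Hence, with probability at least $\eta$, the round fixes $v_1,\dots,v_q$ in this order and reaches a point $c\in o+\frac\varepsilon2E$.

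*The effect of learning.* By (8), this point has a conflict. The resulting inequality has its variables in $T+v$ and is violated by $c$. If it is a negative constant, the algorithm stops, and we regard all the sets as having become empty. Otherwise, it holds on the new $P_{T,v}$ by Lemma 3.2(c).

The ellipsoid $c+\frac\varepsilon2E$ lies in $X$. Of any two of its points that are symmetric about $c$, at least one violates the inequality. If $X$ is a point, it therefore becomes empty. If $X$ has dimension $r\ge1$, it loses volume at least
$$\tfrac12(\varepsilon/2)^r\operatorname{vol}_rE\ \ge\ \theta\operatorname{vol}_rX. \qquad\square$$

**Theorem 6.1.** *Fix a derivation of length $s$ and width $k$ from $Ax\ge b$, in which each line with two or more variables is used at most once. The expected number of random rounds until Algorithm 2 terminates or has absorbed every short line is at most*
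$$(ns)^{O(k)}D^2\log^2\alpha.$$
*If the derivation is a refutation, a certificate of infeasibility is returned within this expected number of random rounds. The bound holds whichever conflicts are used in line 4 and whatever other rounds are inserted between the random ones. It also holds if line 5 begins a new round instead of returning.*

*Proof.* Consider the period during which a given line $f$ is the first short line that is not absorbed. The variable $z$, the number $\tau$ and the set of steps are fixed throughout this period. Each $P'_{T,v}$ can only shrink, and it is defined by inequalities with integer coefficients bounded by $\alpha\Psi$. By Lemma 2.2, the total number of $\theta$-reductions over all steps is at most
$$N=O\big(n^d\,\theta^{-1}d^3\log\Psi\big).$$

If the empty assignment has a conflict, the next round terminates. Otherwise, Lemma 6.3 shows that a random round produces a $\theta$-reduction with probability at least $\eta$, conditionally on the past. The number of random rounds in the period is therefore stochastically dominated by a sum of $N+1$ independent geometric random variables of mean $1/\eta$.

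There are at most $s$ periods. Since $d=k+2\le2n$ and $J=O(\log\Psi)$, the expectation is at most
$$s(N+1)/\eta=(ns)^{O(k)}\log^2\Psi,$$
which gives the stated bound. A negative constant cannot hold on a nonempty root box. So, for a refutation, the algorithm terminates at most one round later, and its output is a certificate by Proposition 4.1. □

**Corollary 6.1.** *If all rounds are random and $k$ is fixed, the expected time to reach the conclusion of Theorem 6.1 is polynomial in $s$, $D$ and the encoding length of the system.*

*Proof.* By the estimates in Lemma 3.1, each assignment increases the encoding length of the values by an additive amount that is polynomial in $\log\Psi$ and the length of $u$. A round therefore takes time polynomial in the input size, $D$, the number of earlier rounds and the lengths of its numbers $u$. Each such length is at most $J$ plus a geometric random variable, up to a constant factor. The number of rounds is dominated by a sum of polynomially many geometric variables of polynomial mean. All fixed moments of these quantities are thus polynomially bounded. □

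## 7. Linear programming

Theorem 6.1 gives exact bounds, so it can be used to optimize a variable without forming the dual problem.

The *graph* of a set of inequalities has the variables as vertices, two being adjacent if they occur in a common inequality. A graph has *treewidth* at most $t$ if its vertices can be eliminated one at a time so that each has at most $t$ neighbours when it is eliminated. Eliminating a vertex makes its neighbours pairwise adjacent and then deletes it.

The next lemma applies bucket elimination [5] to a single linear combination.

**Lemma 7.1.** *Let $f$ be a consequence with $\operatorname{var}(f)\subseteq\{z\}$. Suppose that the graph of the input inequalities with positive multipliers in $f$ has treewidth at most $t$. Then $f$ has a derivation of length at most $n$ and width at most $t+1$.*

*Proof.* Delete $z$ from the graph, which does not increase the treewidth, and follow an elimination order. We maintain a list of inequalities with sum $f$. The variables of each member, apart from $z$, will be pairwise adjacent in the current graph. Initially the list consists of the scaled input inequalities.

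When $v$ is eliminated, replace the members containing $v$ by their sum. The variable $v$ cancels, because it does not occur in $f$. This is an inference whose set $T$ consists of $z$ and the neighbours of $v$. At the end, add up the remaining members with $T=\{z\}$. No line is used twice. □

**Corollary 7.1.** *Run Algorithm 2 with random rounds and fixed $D$, letting line 5 begin a new round.*

(a) *If some infeasible subsystem has a graph of treewidth at most $t$, a certificate of infeasibility is returned after $n^{O(t+1)}\log^2\alpha$ expected rounds.*

(b) *If the system is feasible and its graph has treewidth at most $t$, then after $n^{O(t+1)}\log^2\alpha$ expected rounds the root box is the smallest box containing all solutions. The reasons for its bounds give optimal dual solutions for minimizing and maximizing each variable.*

(c) *If every inequality has at most two variables, the conclusion of (a) or (b) holds after $n^{O(1)}\log^2\alpha$ expected rounds, whatever the graph.*

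*For fixed $t$, the expected running times are polynomial.*

*Proof.* For (a), apply Lemma 7.1 to a certificate of infeasibility for the subsystem.

For (b), let $\beta_l$ be the minimum of the literal $l$ over all solutions. By linear programming duality, $l-\beta_l$ is a consequence. Apply Lemma 7.1 to each of the $2n$ literals and concatenate the derivations. Once all these lines are absorbed, $b_l(\emptyset)\ge\beta_l$. The reverse inequality holds because the reason for $b_l(\emptyset)$ is a consequence.

For (c), use a certificate of minimal support in the infeasible case, and basic optimal dual solutions in the feasible case. In either case, the rows of $A$ with positive multipliers satisfy at most one linear relation, up to scaling. Hence at most $|U|+1$ of them have all their variables in a given set $U$. Each component of their graph thus has at most one more edge than it has vertices, and deleting at most two vertices makes it a forest. So this graph has treewidth at most 3, and Lemma 7.1 applies.

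The bounds now follow from Theorem 6.1 and Corollary 6.1. □

Part (a) places no condition on the inequalities outside the subsystem, and the algorithm is not told where the subsystem is.

## 8. Final remarks

Theorem 5.1 shows that bound propagation with learning and restarts can be polynomial on every bounded system. Since its strategy uses the ellipsoid method, it does not give a new proof that linear programming is polynomial. Theorem 6.1 uses no auxiliary optimization method, but it is polynomial only for fixed width. On a feasible system it guarantees exact bounds; it does not guarantee that a round ends with a solution.

Both theorems assume that learned inequalities are kept and are reduced by Lemma 2.1. They do not apply to the recursion of [4] without these changes. The reduction is used only to bound coefficients. Any other way of learning a violated consequence on the assigned variables, with coefficients of polynomial encoding length, would give polynomial bounds by the same proofs.

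Two questions remain. The first is whether Theorem 6.1 holds when arbitrary lines may be reused. The error in (3) grows with the size of the unfolded tree, so our proof does not give this. The second is whether some strategy that sees only the current intervals, and keeps only a few numbers per variable, is polynomial on all systems.
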